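\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{times}
\usepackage[ruled, vlined]{algorithm2e}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}

\newcommand{\Inf}{\mathop{\rm Inf}\nolimits}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rev}{\textsc{ReverseCount}}
\newcommand{\Fwd}{\textsc{ForwardTop}}
\newcommand{\Filt}{\textsc{Filter}}
\newcommand{\Batch}{\textsc{AddBatch}}

\title{Near-Linear Maximization of Graph-based Influence \\ Functions with Any Submodular Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
In graph-based influence maximization, each node receives utility from the seed nodes according to reachability, distance, or rank, and aggregates these values into one number. Cohen (2016) gave a framework for submodular aggregation of the $\ell$ largest values. It orders the nodes so that every prefix has at least $1-1/e-\epsilon$ of the optimal influence for its size. The computation is proportional to $\ell$ times the size of the graph, which is quadratic for aggregations to which all seeds contribute.

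We remove the dependence on $\ell$. For every monotone submodular aggregation and all utilities of the framework, we obtain the same guarantee on all prefixes using $\tilde O(\epsilon^{-4}M)$ operations, where $M$ is the input size. This matches a recent bound for plain coverage with a single budget. We also handle forward-rank utility, which the framework left out. Our sequence is greedy only on average, and this is necessary: under the Orthogonal Vectors hypothesis, selecting an approximate maximizer in every step requires time $\ell^{1-o(1)}M$.
\end{abstract}

\section{Introduction}
Many selection tasks ask for a small set $S$ of {\em items} with a large value $\Inf(S)$ of a monotone submodular {\em influence} function. Let $\OPT_s$ be the largest influence of $s$ items. If we repeatedly add the item that increases influence the most, then for every $s$ the first $s$ items have influence at least $\rho_s\OPT_s$ \cite{NWF}, where
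$$\rho_s = 1-(1-1/s)^s \geq 1-1/e\ .$$
Improving the constant $1-1/e$ is NP-hard already for coverage functions \cite{Feige}. Our concern is how quickly a sequence of this quality can be found.

We consider influence functions that are built from {\em utility} values $u_{ij}\geq 0$ of items $i$ to {\em elements} $j$:
\begin{equation}\label{inf:eq}
\Inf(S)=\sum_j F_j(\{u_{ij}\mid i\in S\})\ .
\end{equation}
Here $F_j$ is an {\em aggregation function} on multisets. The classic choice is the maximum. When an element benefits from many seeds, natural choices are the sum of the $\ell$ largest values, a sum in which the $a$th largest value has weight $1/a$, a $p$-norm, or the probability $1-\prod_{i\in S}(1-u_{ij})$ that some seed succeeds.

In graph-based influence, the utility matrix is dense but is specified by sparse graphs. The input is one graph or several {\em instances}, such as observed cascades or simulations of a randomized model. Utility can be derived from reachability \cite{KKT}, distances \cite{timed}, reverse ranks \cite{reverse}, or survival thresholds \cite{Cohen16}. We use $n$ for the number of nodes and $M$ for the number of nodes and edges, summed over instances. The goal is computation that is near-linear in $M$.

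For max aggregation, this goal was pursued by the SKIM algorithm of Cohen et al \cite{skim,timed}. Cohen \cite{Cohen16} extended SKIM to submodular functions of the $\ell$ largest values, with a bound of $O(\ell\epsilon^{-1}\log^2 n)$ on the number of forward searches that visit each element. Each visit scans the edges of a node, so the computation is $\tilde O(\ell M)$ for fixed $\epsilon$. The last three examples above have $\ell=n$, and the bound is then no better than computing the whole utility matrix.

The later work we know of does not improve this bound for general aggregation. Closest to ours is the work of Spaeh, Haris, Ene, and Nguyen \cite{Spaeh}. For max aggregation, reachability or hop-limited reachability, and a given budget, they obtain ratio $1-1/e-\epsilon$ in time $\tilde O(\epsilon^{-4}M)$. They also argue that the reuse of sketches invalidates the original analysis of SKIM. Our proofs do not rely on that analysis. Seddighin \cite{Seddighin} and Zhang \cite{Zhang}, improving on Borgs et al \cite{Borgs}, obtain near-linear time for any given budget in the Independent Cascade model. Their results are incomparable with ours: they are for max aggregation, but hold for the distribution itself rather than for a list of instances. Finally, for particular concave functions of $0/1$ utilities and one budget, ratios above $1-1/e$ are known \cite{BFF,FLZ}. These algorithms read the utility matrix explicitly.

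\subsection*{Contribution and outline}
We show that the factor $\ell$ can be removed for the entire class. An aggregation function is {\em admissible} if it is monotone and submodular (Section~\ref{inf:sec}). It may depend on any number of values. We evaluate it on {\em histograms}, which are lists of values with multiplicities.

\begin{thm}\label{main:thm}
Consider instances of total size $M$ with reachability, distance, reverse-rank, or survival threshold utility, as specified in Section~\ref{graph:sec}, and any admissible functions $F_j$. For $\epsilon\in(0,1/2)$, we can compute an ordering of the nodes such that, with probability at least $1-n^{-6}$, its prefixes $S_s$ satisfy
$$\forall s,\quad \Inf(S_s)\geq(1-\epsilon)\rho_s\OPT_s\ .$$
The worst-case computation is
$$O(M\epsilon^{-4}\log^5(M/\epsilon))$$
plus $O(MH)$ evaluations of the functions $F_j$ on histograms of length $O(H)$, where $H=\epsilon^{-4}\log^4(M/\epsilon)$. The same holds for forward-rank utility with an additional factor of $O(\epsilon^{-1}\log n)$ in the computation.
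\end{thm}

The total time is thus near-linear whenever $F_j$ can be evaluated in time polynomial in the length of the histogram. For all the examples above, the evaluations fit within the displayed bound. As in \cite{reverse,Cohen16}, rank utilities are defined through approximate ranks. For constant $\ell$, the bound stated in \cite{Cohen16} has lower powers of $\epsilon^{-1}$ and $\log n$. Our improvement starts at polylogarithmic $\ell$ and grows to a factor of nearly $n$.

Call a sequence {\em $c$-greedy} if each item increases the influence of its predecessors by at least $c$ times the largest possible increase. SKIM and its extensions aim for such a sequence. We show that any algorithm that does so must pay for $\ell$.

\begin{thm}\label{lower:thm}
Fix $c\in(0,1]$ and $\gamma>0$, and consider reachability utility in one acyclic graph, aggregated by the sum of the $\ell$ largest values. Under the Orthogonal Vectors hypothesis, no algorithm computes the first $\ell+3$ items of a $c$-greedy sequence with probability $2/3$ in time $\tilde O(\ell^{1-\gamma}M)$.
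\end{thm}

Our algorithm selects seeds in polylogarithmically many random batches, and its outer structure is borrowed. Decreasing thresholds are from Badanidiyuru and Vondr\'ak \cite{BV}. Alternating between filtering and random selection is standard in parallel submodular maximization \cite{BRS,CDK}, and was combined with fresh sketches in each round by Spaeh et al \cite{Spaeh}. A slowly increasing sampling rate was used for set cover by Dhulipala et al \cite{DDLM}.

The obstacle specific to general aggregation is that an element cannot learn its utilities from the seeds, since there are $|S|$ of them. Sampling at geometric rates \cite{Cohen97} approximates how many exceed each value, but this does not approximate marginal utility. For example, with the top-$\ell$ sum, the marginal utility drops from $1$ to $0$ when the count moves from $\ell-1$ to $\ell$.

We therefore never estimate true marginal influence. Each element keeps a {\em digest}, a growing multiset that slightly overstates its utilities, and we are greedy with respect to the digests. For each batch, the digest receives the few largest utilities exactly, together with a {\em prediction} of the others that is made before the batch is drawn. The prediction dominates the values it replaces, so it pays for their marginal contributions. It is independent of the batch, so each seed remains a uniform choice given the digest against which it is charged. The overstatement costs a factor of $1-O(\epsilon)$ only once, regardless of the number of batches.

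Section~\ref{inf:sec} defines the influence functions and digests. Section~\ref{oracles:sec} presents two batch oracles, and Section~\ref{graph:sec} implements them on graphs. Section~\ref{greedy:sec} contains the algorithm and the proof of Theorem~\ref{main:thm}. It also shows that $\ell$ can be removed when access is through the oracles of \cite{Cohen16}. Theorem~\ref{lower:thm} is proved in Section~\ref{lower:sec}.

\section{Influence functions}\label{inf:sec}
There are $n$ items and a set $J$ of elements. We write $U_j(S)$ for the multiset $\{u_{ij}\mid i\in S\}$. For a finite multiset $A$ of nonnegative numbers, $A_{(a)}$ is its $a$th largest value, or $0$ if $a>|A|$, and $\#_t(A)$ is the number of its values that are at least $t$. Union $\uplus$ and containment $\subseteq$ respect multiplicities. We say that $A$ {\em dominates} $B$, and write $A\succeq B$, when $A_{(a)}\geq B_{(a)}$ for all $a$. Equivalently, $\#_t(A)\geq\#_t(B)$ for all $t>0$.

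Let $F(x\mid A)=F(A\uplus\{x\})-F(A)$. A function $F$ is {\em admissible} if $F(\emptyset)=0$ and
\begin{eqnarray}
A\succeq B &\implies& F(A)\geq F(B)\ , \label{mono:eq}\\
A\subseteq B &\implies& F(x\mid A)\geq F(x\mid B)\ . \label{sub:eq}
\end{eqnarray}
By \eqref{mono:eq}, $F(x\mid A)$ is non-decreasing in $x$ and vanishes at $x=0$. The submodular top-$\ell$ functions of \cite{Cohen16} are the admissible functions that satisfy $F(\{x\})=x$ and depend only on the $\ell$ largest values. (Submodularity is required there in words, and \eqref{sub:eq} spells it out.)

Two admissible families cover our examples. An {\em ordered weighted sum} is $F(A)=\sum_a\omega_aA_{(a)}$ with $\omega_1\geq\omega_2\geq\cdots\geq0$. Its marginals are
\begin{equation}\label{owa:eq}
F(x\mid A)=\int_0^x\omega_{\#_t(A)+1}\,dt\ .
\end{equation}
A {\em concave function of a sum} is $F(A)=\varphi(\sum_{x\in A}\chi(x))$, where $\varphi$ and $\chi$ are non-decreasing and vanish at $0$, and $\varphi$ is concave.

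\subsection{Approximate counts}
An admissible function need not be continuous, so in general we cannot round utility values. We can, however, perturb their counts. The next lemma resembles a property of symmetric norms used in streaming \cite{BBCKY}. Its proof combines systematic sampling with the standard bound on the value of a random subset \cite{FMV}.

\begin{lemma}\label{counts:lemma}
Let $F$ be admissible and $p\in(0,1]$. If $\#_t(A)\geq p\,\#_t(D)$ for all $t>0$, then $F(A)\geq pF(D)$.
\end{lemma}
\begin{proof}
Sort $D$ in non-increasing order and draw $\theta$ uniformly from $[0,1)$. Let $D'$ contain the $a$th entry of $D$ when $\lfloor pa+\theta\rfloor>\lfloor p(a-1)+\theta\rfloor$. This happens with probability $p$. Of the first $a$ entries, $\lfloor pa+\theta\rfloor\leq\lceil pa\rceil$ are kept. Thus $\#_t(D')\leq\lceil p\,\#_t(D)\rceil\leq\#_t(A)$, and $F(A)\geq F(D')$ for every $\theta$.

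Insert the entries of $D'$ in order. By \eqref{sub:eq}, the $a$th entry of $D$, if kept, gains at least $F(D_{(a)}\mid\{D_{(1)},\ldots,D_{(a-1)}\})$. These quantities sum to $F(D)$ over all $a$, so $\mathsf{E}[F(D')]\geq pF(D)$.
\end{proof}

\subsection{Utility digest}
The digest of element $j$ is a multiset $D_j$, stored as a histogram. It starts empty and values are only ever added to it. We define the {\em digest influence} and the {\em digest marginal} of item $i$ by
$$\Phi=\sum_jF_j(D_j)\ ,\qquad \Gamma(i)=\sum_jF_j(u_{ij}\mid D_j)\ .$$
Over time $\Phi$ does not decrease and, by \eqref{sub:eq}, $\Gamma(i)$ does not increase. The digests are {\em valid} for a seed set $S$ if for all $j$ and $t>0$,
\begin{equation}\label{valid:eq}
(1-8\epsilon)\,\#_t(D_j)\leq\#_t(U_j(S))\leq\#_t(D_j)\ .
\end{equation}

\begin{lemma}\label{valid:lemma}
Let $\epsilon<1/8$, let the digests be valid for $S$, and let $g\geq0$ satisfy $\Gamma(i)\leq g$ for all $i\notin S$. Then $\Inf(S)\geq(1-8\epsilon)\Phi$, and $\OPT_s\leq\Phi+sg$ for all $s$.
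\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{counts:lemma}. For any set $O$ of $s$ items, $D_j\uplus U_j(O\setminus S)\succeq U_j(O)$. Applying \eqref{mono:eq} and then \eqref{sub:eq} gives $\Inf(O)\leq\Phi+\sum_{i\in O\setminus S}\Gamma(i)$.
\end{proof}

\section{Oracle access to utility values}\label{oracles:sec}
We use batch counterparts of the reverse sorted access and forward search oracles of \cite{Cohen16}. A single call serves all items and elements.

\subsection{Reverse counting}
A {\em ball} of element $j$ is a set $\{i\mid g(u_{ij})\geq\theta\}$, where $\theta>0$ and $g$ is a non-decreasing function with $g(0)=0$ that we can evaluate. The oracle $\Rev$ receives $\kappa$ balls for each element. For each item it returns the number of these balls that contain the item, or $\kappa$ if that number is larger.

\subsection{Forward search}
The oracle $\Fwd(T,\kappa)$ receives a set $T$ of items. For each element $j$ it returns the $\kappa$ largest values of $U_j(T)$. The identities of the items are not needed.

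\section{Graph-based utility}\label{graph:sec}
The instances are directed graphs on a common set of $n$ nodes, with nonnegative integer edge weights $w_e$ of $O(\log M)$ bits. Items are nodes, and an element $j=(v,h)$ is a node $v$ in an instance $h$. We assume that decay functions and rank estimates can be looked up in $O(\log M)$ time. Both oracles treat instances separately, with capped counts added up and capped again at the end. We therefore describe a single instance.

All implementations use one multi-source variant of Dijkstra's algorithm. Each edge has a non-decreasing map $\psi_e$ on $\mathbb{R}\cup\{\infty\}$ with $\psi_e(\lambda)\geq\lambda$. A {\em source} consists of a node and an initial label. Its {\em label at $v$} is the least value obtained by applying the maps along a path from its node to $v$.

A {\em $\kappa$-search} keeps a heap of triples (label, source, node), initially one for each source, and repeatedly removes a triple $(\lambda,\sigma,v)$ with least label. The triple is discarded if $v$ has already accepted $\sigma$ or has accepted $\kappa$ sources. Otherwise $v$ {\em accepts} $\sigma$ with label $\lambda$, and we insert $(\psi_e(\lambda),\sigma,v')$ for each edge $e=(v,v')$ with $\psi_e(\lambda)<\infty$. Lemma~\ref{prune:lemma} shows that every node accepts its $\kappa$ smallest finite labels. Each edge is scanned at most $\kappa$ times. With $O(\kappa M)$ sources, the searches in all instances take $O(\kappa M\log(\kappa M))$ time.

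\subsection{Distance-based utility}
Here $u_{ij}=\alpha_j(d_{iv})$, where $d$ is shortest-path distance, $\alpha_j$ is non-increasing, and $\alpha_j(\infty)=0$. We use $\psi_e(\lambda)=\lambda+w_e$. For $\Fwd$, the sources are the nodes of $T$, with label $0$.

A ball of $j$ has the form $\{i\mid d_{iv}\leq R\}$, and binary search finds $R$ with $O(\log M)$ evaluations of $g$. For $\Rev$, we search the transposed graph, with a source at $v$ with label $-R$ for each ball. An item is in the ball exactly when this source has label at most $0$ at the item.

\subsection{Reverse-rank and forward-rank utility}
Let $\hat\pi_v(d)\in[1,n]$ be an estimate, non-decreasing in $d$, of the number of nodes within distance $d$ from $v$. Such estimates are obtained in near-linear time from all-distances sketches \cite{Cohen97,reverse}, and we regard them as given. Let $\alpha$ be non-increasing, and let pairs at infinite distance have utility $0$.

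Reverse-rank utility is $u_{ij}=\alpha(\hat\pi_v(d_{vi}))$. This is distance-based utility on the transposed graph, with $\alpha_j=\alpha\circ\hat\pi_v$.

Forward-rank utility is $u_{ij}=\alpha(\hat\pi_i(d_{iv}))$. It was excluded in \cite{Cohen16} for lack of a reverse sorted access implementation that is stable as seeds are added. Batch oracles need no such stability. We take the estimates to be rounded to powers of $1+\epsilon$, so there are $O(\epsilon^{-1}\log n)$ rank values $c$, and run one search for each. Let $R_i(c)$ be the largest integer $d\leq n\max_ew_e$ with $\hat\pi_i(d)\leq c$, or $-1$ if there is none.

For $\Fwd$, each $i\in T$ is a source with label $-R_i(c)$. The labels at $v$ that are at most $0$ count, up to $\kappa$, the items of $T$ that give $v$ rank at most $c$. These counts determine the $\kappa$ largest utilities.

For $\Rev$, each nonempty ball has the form $\{i\mid d_{iv}\leq R_i(c)\}$ for a value $c$ found by binary search. The balls with the same $c$ are sources with label $0$ in the transposed graph. Item $i$ counts its labels that are at most $R_i(c)$, and we add the counts over $c$.

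\subsection{Reach and survival threshold utility}
Reachability is distance-based utility with $\alpha_j(d)=1$ for finite $d$. With survival threshold utility, $u_{ij}$ is the maximum over paths from $i$ to $v$ of the least weight on the path. It is $0$ if there is no path, and the empty path has a fixed $O(\log M)$-bit integer value $W\geq\max_ew_e$.

For $\Fwd$, the nodes of $T$ have initial label $-W$ and $\psi_e(\lambda)=\max\{\lambda,-w_e\}$. Labels are then negated utilities. For $\Rev$, binary search puts each ball in the form $\{i\mid u_{ij}\geq t\}$ with $1\leq t\leq W$, or shows that it is empty. The ball becomes a source at $v$ with label $t$ in the transposed graph. We set $\psi_e(\lambda)=\lambda$ if $\lambda\leq w_e$ and $\psi_e(\lambda)=\infty$ otherwise. An item is in the ball exactly when the label of the source at the item is finite.

\subsection{Pruning correctness}
\begin{lemma}\label{prune:lemma}
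Let $\lambda<\infty$ and suppose that exactly $m$ sources have label at most $\lambda$ at $v$. Then in a $\kappa$-search, $v$ accepts exactly $\min\{\kappa,m\}$ sources with label at most $\lambda$.
\end{lemma}
\begin{proof}
Accepted labels belong to distinct sources and are realized by walks, and removing a cycle from a walk does not increase its value. This gives the upper bound.

Say that $v$ {\em settles} $\sigma$ by $\lambda$ if the sources it accepts with label at most $\lambda$ include $\sigma$ or are $\kappa$ in number. Triples leave the heap in non-decreasing label order. Hence if $(\lambda',\sigma,v)$ is ever inserted with $\lambda'\leq\lambda$, then $v$ settles $\sigma$ by $\lambda$.

Now suppose that $v$ settles $\sigma$ by $\lambda$, and let $e=(v,v')$ have $\psi_e(\lambda)<\infty$. Then triples for $v'$ with label at most $\psi_e(\lambda)$ are inserted either for $\sigma$ or for $\kappa$ distinct sources. In both cases $v'$ settles $\sigma$ by $\psi_e(\lambda)$. By induction along paths, each node settles each source by its label there, which gives the lower bound.
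\end{proof}

\begin{corollary}\label{oracle:cor}
Each oracle call takes $O(\kappa M\log(\kappa M))$ time, apart from $O(\kappa|J|\log M)$ look-ups and evaluations of $g$ in $\Rev$. For forward-rank utility the time is larger by a factor of $O(\epsilon^{-1}\log n)$, once the radii $R_i(c)$ are tabulated.
\end{corollary}

\section{Greedy maximization}\label{greedy:sec}
Algorithm~\ref{main:alg} applies to any utility matrix for which the two oracles are available. Its parameters are $\epsilon\in(0,1/20]$ and
$$N=n+|J|\ ,\quad L=10\ln(N/\epsilon)\ ,\quad K=\lceil3L/\epsilon^2\rceil\ .$$
The execution is divided into {\em phases}, one for each value of a threshold $\tau$. A phase maintains a shrinking set $X$ of candidates, from which $\Filt$ removes items with digest marginal below about $\tau$. In each {\em round}, $\Batch$ selects a random $p$ fraction of the remaining candidates and updates the digests. Every call uses fresh randomness.

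\begin{algorithm}[t]
\caption{Batch greedy with predicted digests}\label{main:alg}
{\small
\DontPrintSemicolon
\KwIn{Oracles $\Rev$ and $\Fwd$, functions $F_j$}
\KwOut{Ordering of the items}
$S\gets$ empty sequence; $D_j\gets\emptyset$ for all $j$\;
$\tau_0\gets\sum_jF_j(\{\max_iu_{ij}\})$ \tcp*{one forward call}
\For{$\tau=\tau_0,\,(1-\epsilon)\tau_0,\,(1-\epsilon)^2\tau_0,\ldots$}{
 $X\gets$ items not in $S$; $p\gets e^{-L}/n$\;
 \While{true}{
  \If{$n\tau\leq\epsilon\max\{\Phi,\tau_0/n\}$}{\Return{$S$, then the other items in any order}}
  $X\gets\Filt(X,\tau)$\;
  \lIf{$X=\emptyset$}{break}
  $B\gets\Batch(X,\lceil p|X|\rceil)$\;
  Append $B$ to $S$; $X\gets X\setminus B$\;
  $p\gets\min\{1,(1+\epsilon)p\}$\;
 }
}
}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\Filt(X,\tau)$}
{\small
\DontPrintSemicolon
\ForEach{element $j$, independently $K$ times}{
 Draw $\theta$ uniformly from $(0,\tau]$\;
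 Form the ball $\{i\mid F_j(u_{ij}\mid D_j)\geq\theta\}$\;
}
Call $\Rev$ on these balls\;
\Return{the items of $X$ that are in at least $(1-\epsilon)K$ balls}
}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\Batch(X,b)$}
{\small
\DontPrintSemicolon
\tcp{Predict}
\ForEach{integer $q\geq0$ with $2^qK<b$}{
 $T_q\gets$ include each item of $X$ independently with probability $2^{-q}b/|X|$\;
 Call $\Fwd(T_q,2K)$\;
}
\lForEach{element $j$}{form $P_j$ by \eqref{pred:eq}}
\tcp{Select}
$B\gets(i_1,\ldots,i_b)$, drawn uniformly from $X$ without replacement\;
Call $\Fwd(B,2K)$\;
\ForEach{element $j$}{
 $E_j\gets$ the $\min\{b,\lfloor(1+4\epsilon)K\rfloor\}$ largest values of $U_j(B)$\;
 $D_j\gets D_j\uplus P_j\uplus E_j$\;
}
\Return{$B$}
}
\end{algorithm}

The prediction for element $j$ and a batch of size $b$ is computed from the samples $T_q$. It is the multiset $P_j=\{y_{ja}\mid K<a\leq b\}$, where for $2^qK<a\leq2^{q+1}K$,
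\begin{equation}\label{pred:eq}
y_{ja}=U_j(T_q)_{(\lceil(1-2\epsilon)a/2^q\rceil)}\ .
\end{equation}
The value $y_{ja}$ is an optimistic guess of the $a$th largest utility in the batch. The index in \eqref{pred:eq} is at most $2K$, and the values of $a$ that share $q$ and the index form an interval. So $P_j$ has a histogram of length $O(KL)$, which is built in that much time. When $b\leq K$ it is empty.

\begin{thm}\label{meta:thm}
Algorithm~\ref{main:alg} makes $O(\epsilon^{-2}L^2)$ calls to $\Filt$ and $\Batch$. With probability at least $1-N^{-6}$, its output satisfies $\Inf(S_s)\geq(1-20\epsilon)\rho_s\OPT_s$ for all $s$.
\end{thm}

We use the following tail bound \cite[Section 2.1]{JLR}. If $Z$ has mean $\mu$ and is hypergeometric or a sum of independent indicators, then $\Pr[|Z-\mu|\geq\lambda]\leq2\exp(-\lambda^2/(2\mu+2\lambda/3))$. By the choice of $K$, with probability at least $1-2e^{-L}$,
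\begin{equation}\label{tail:eq}
|Z-\mu|\leq\epsilon\max\{\mu,K\}\ .
\end{equation}
We introduce three conditions (R1)--(R3) on the random choices as they are needed, and call a run {\em regular} if they hold throughout. The lemmas of this section are statements about regular runs.

\subsection{Filtering}
Let $Z_i$ be the number of balls that contain item $i$ in a call to $\Filt$. Given the past, it is a sum of independent indicators, with mean
\begin{equation}\label{mean:eq}
\frac K\tau\sum_j\min\{\tau,F_j(u_{ij}\mid D_j)\}\ .
\end{equation}
Condition (R1) is that every $Z_i$ satisfies \eqref{tail:eq}.

\begin{lemma}\label{filter:lemma}
Items kept by $\Filt$ have $\Gamma(i)\geq(1-2\epsilon)\tau$ at the time of the call. Throughout a phase with threshold $\tau$, all $i\notin S$ have $\Gamma(i)\leq\tau/(1-\epsilon)$.
\end{lemma}
\begin{proof}
If $\Gamma(i)<(1-2\epsilon)\tau$, then \eqref{mean:eq} is below $(1-2\epsilon)K$. So $Z_i<(1-\epsilon)K$ and $i$ is removed. If $\Gamma(i)\geq\tau$, then \eqref{mean:eq} is at least $K$, and $i$ is not removed.

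In the first phase, $\Gamma(i)\leq\Inf(\{i\})\leq\tau_0$. In a later phase, every $i\notin S$ was removed by $\Filt$ in the preceding phase. Its digest marginal was then below $\tau/(1-\epsilon)$ and has not increased since.
\end{proof}

\subsection{Accuracy of the prediction}
Fix a round and an element $j$. For the analysis only, order $X$ by non-increasing $u_{ij}$, breaking ties by index. Let $B(z)$ and $T_q(z)$ be the numbers of members of $B$ and $T_q$ in the first $z$ positions, and let $\mu(z)=zb/|X|$. Condition (R2) is that all these counts satisfy \eqref{tail:eq}, that is,
\begin{eqnarray}
|B(z)-\mu(z)| &\leq& \epsilon\max\{\mu(z),K\}\ , \label{B:eq}\\
|2^qT_q(z)-\mu(z)| &\leq& \epsilon\max\{\mu(z),2^qK\}\ . \label{T:eq}
\end{eqnarray}

\begin{lemma}\label{pred:lemma}
In each round, $y_{ja}\geq U_j(B)_{(a)}$ for all $j$ and $K<a\leq b$. After each round the digests are valid for $S$.
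\end{lemma}
\begin{proof}
Let $K<a\leq b$, let $q$ be as in \eqref{pred:eq}, and let $\lambda\leq1$. We claim that if one of $B(z)$ and $2^qT_q(z)$ is at least $\lambda a$, then the other is at least $(\lambda-2\epsilon)a$. Indeed, by \eqref{B:eq} and \eqref{T:eq}, they differ by at most $2\epsilon a$ when $\mu(z)\leq a$, and both exceed $(1-\epsilon)a$ when $\mu(z)>a$.

Take $z$ to be the position of the $a$th member of $B$ in this order, so $B(z)=a$. By the claim, $T_q(z)\geq\lceil(1-2\epsilon)a/2^q\rceil$. Hence $y_{ja}$ is at least the utility at position $z$, which is $U_j(B)_{(a)}$. Since $E_j$ contains the $K$ largest values of $U_j(B)$, we obtain $P_j\uplus E_j\succeq U_j(B)$.

For the other direction, fix $t>0$ and let $z=\#_t(U_j(X))$, so $\#_t(U_j(B))=B(z)$. If no value of $P_j$ is at least $t$, then $\#_t(P_j\uplus E_j)\leq B(z)$. Otherwise, let $a$ be the largest index with $y_{ja}\geq t$. Then $2^qT_q(z)\geq(1-2\epsilon)a$, and the claim gives $B(z)\geq(1-4\epsilon)a$. On the other hand,
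$$\#_t(P_j\uplus E_j)\leq(a-K)+(1+4\epsilon)K\leq(1+4\epsilon)a\ .$$
In both cases $B(z)\geq(1-8\epsilon)\,\#_t(P_j\uplus E_j)$. The batches are disjoint, so adding the counts over rounds yields \eqref{valid:eq}.
\end{proof}

\subsection{The gain of a round}
We now divide the increase in $\Phi$ among the seeds of a batch. Call the candidate in position $z$ {\em near} to $j$ if $\mu(z)\leq(1+2\epsilon)K$, and {\em far} otherwise. This does not depend on which batch is drawn. Let $D_j$ and $D_j^+$ be the digest before and after the round. For $k=1,\ldots,b+1$ define
\begin{eqnarray*}
D_j^k &=& D_j\uplus P_j\uplus\{u_{i_{k'}j}\mid k'<k,\ i_{k'}\text{ near to }j\}\ ,\\
\Gamma^k(i) &=& \textstyle\sum_jF_j(u_{ij}\mid D_j^k)\ .
\end{eqnarray*}
The algorithm does not compute these quantities. What matters is that they are determined before $i_k$ is drawn. We call the seed $i_k$ {\em fresh} if $\Gamma^k(i_k)\geq(1-2\epsilon)\tau$, and {\em stale} otherwise.

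\begin{lemma}\label{gain:lemma}
We have $D_j^k\subseteq D_j^+$ for all $j$ and $k$. A round with $f$ fresh seeds increases $\Phi$ by at least $f(1-2\epsilon)\tau$.
\end{lemma}
\begin{proof}
Fix $j$. By \eqref{B:eq}, at most $(1+\epsilon)(1+2\epsilon)K\leq(1+4\epsilon)K$ members of $B$ are near. They precede the far members in the order of $j$, so their utilities form a sub-multiset of $E_j$. This proves the containment.

Build $D_j^{b+1}$ from $D_j$ by inserting the values of $P_j$ one at a time, and then the utilities of the near seeds in order of selection. A near seed $i_k$ gains exactly $F_j(u_{i_kj}\mid D_j^k)$.

Consider a far seed $i_k$ in position $z$, and let $a=B(z)$. By \eqref{B:eq}, $a\geq(1-\epsilon)(1+2\epsilon)K>K$. We charge the seed to the entry $y_{ja}$ of $P_j$. Distinct far seeds have distinct $a$, and $y_{ja}\geq u_{i_kj}$ by Lemma~\ref{pred:lemma}. The entry was inserted into a sub-multiset of $D_j^k$, so its gain was at least
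$$F_j(y_{ja}\mid D_j^k)\geq F_j(u_{i_kj}\mid D_j^k)\ .$$
All other gains are nonnegative. Therefore
$$F_j(D_j^+)-F_j(D_j)\geq\sum_{k=1}^bF_j(u_{i_kj}\mid D_j^k)\ .$$
Summing over $j$, the increase in $\Phi$ is at least $\sum_k\Gamma^k(i_k)$.
\end{proof}

\subsection{Stale seeds}
Number the seeds of one phase in order of selection. Let $\xi_m$ indicate that the $m$th seed is stale. Let $\eta_m$ be the probability of this event given all earlier random choices, including the samples $T_q$ of its round. Condition (R3) is that in every phase, for all $m$,
\begin{equation}\label{mart:eq}
\xi_1+\cdots+\xi_m\leq2(\eta_1+\cdots+\eta_m)+L\ .
\end{equation}
The conditional expectation of $e^{\xi_m}$ is $1+(e-1)\eta_m\leq e^{2\eta_m}$. Thus $\exp(\sum_{m'\leq m}(\xi_{m'}-2\eta_{m'}))$ is a nonnegative supermartingale that starts at $1$. By the maximal inequality, a phase violates \eqref{mart:eq} with probability at most $e^{-L}$.

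\begin{lemma}\label{stale:lemma}
If at least $s$ seeds are selected in rounds, then the rounds that lie entirely within the first $s$ positions contain at least $(1-9\epsilon)s$ fresh seeds.
\end{lemma}
\begin{proof}
Call one of the first $s$ seeds {\em lost} if it is stale or its round extends past position $s$. We bound the number of lost seeds in each phase. Number the rounds of the phase from $0$. Let $p_r$, $x_r$, and $b_r=\lceil p_rx_r\rceil$ be the rate, the number of candidates passed to $\Batch$, and the batch size in round $r$. If $r$ is the last round of the phase, put $x_{r+1}=0$. The sequence $x_r$ is decreasing.

If $b_r=1$, then all $P_j$ are empty and $\Gamma^1=\Gamma$. By Lemma~\ref{filter:lemma} the seed is fresh whichever candidate is drawn, and its $\eta$ is $0$.

If $b_r\geq2$, then $b_r\leq2p_rx_r$. The $x_{r+1}$ candidates of the next round were available at every draw of round $r$. They have digest marginal at least $(1-2\epsilon)\tau$ with respect to the digests $D_j^+$. Since $D_j^k\subseteq D_j^+$, they also have $\Gamma^k(i)\geq(1-2\epsilon)\tau$ for every $k$. So every draw of the round has $\eta\leq1-x_{r+1}/x_r$. In either case, the values $\eta$ of round $r$ sum to at most $2p_r(x_r-x_{r+1})$.

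Let $r^*$ be the last round of the phase that has a seed in the first $s$ positions, and let $m=\sum_{r<r^*}b_r$. If $b_r=1$ for all $r\leq r^*$, no seed of the phase is lost. Otherwise, some $r\leq r^*$ has $1<p_rx_r\leq e^{-L}(1+\epsilon)^r$. Then $m\geq r^*>L/\epsilon$, so $1\leq L<\epsilon m$. Summation by parts gives
\begin{eqnarray*}
\lefteqn{\sum_{r<r^*}p_r(x_r-x_{r+1})+p_{r^*}x_{r^*}}\\
&=& p_0x_0+\sum_{r<r^*}(p_{r+1}-p_r)x_{r+1}\\
&\leq& 1+\epsilon\sum_{r<r^*}p_rx_r\ \leq\ 1+\epsilon m\ .
\end{eqnarray*}
By \eqref{mart:eq}, the rounds before $r^*$ lose at most $4\sum_{r<r^*}p_r(x_r-x_{r+1})+L$ seeds. Round $r^*$ loses none if $b_{r^*}=1$, and at most $2p_{r^*}x_{r^*}$ otherwise. The phase thus loses at most $4(1+\epsilon m)+L\leq9\epsilon m$ seeds. The values $m$ of the phases sum to at most $s$.
\end{proof}

\subsection{Approximation quality}
\begin{proof}[Proof of Theorem~\ref{meta:thm}]
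The algorithm stops at the latest when $\tau\leq\epsilon\tau_0/n^2$, so there are at most $2+\epsilon^{-1}\ln(n^2/\epsilon)=O(L/\epsilon)$ phases. Within a phase, $p$ reaches $1$ after $O(L/\epsilon)$ rounds, and the next batch exhausts $X$. This bounds the number of calls in every run.

There are at most $n$ rounds, since each selects a seed, and at most $(N/\epsilon)^2$ phases. Conditions (R1), (R2), and (R3) therefore consist of at most $2(N/\epsilon)^3$, $N^4$, and $(N/\epsilon)^2$ events, respectively. This is at most $(N/\epsilon)^4$ in total. Each fails with probability at most $2e^{-L}=2(\epsilon/N)^{10}$ given the history before its call or phase. The run is thus regular with probability at least $1-N^{-6}$, and we assume that it is.

Fix $s$. By Lemmas~\ref{valid:lemma}, \ref{filter:lemma}, and~\ref{pred:lemma}, between rounds we have
\begin{equation}\label{opt:eq}
\OPT_s\leq\Phi+s\tau/(1-\epsilon)\ .
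\end{equation}

Suppose first that at least $s$ seeds are selected in rounds. Let $\Delta=\max\{0,\OPT_s-\Phi\}$ and $\beta=1-3\epsilon$. By Lemma~\ref{gain:lemma} and \eqref{opt:eq}, a round with $f$ fresh seeds increases $\Phi$ by at least $f\beta\Delta/s$, where $\Delta$ is taken before the round. It therefore multiplies $\Delta$ by at most $\max\{0,1-f\beta/s\}\leq(1-\beta/s)^f$. By Lemma~\ref{stale:lemma}, after the last round that lies within the first $s$ positions,
\begin{eqnarray*}
\Phi &\geq& \bigl(1-(1-\beta/s)^{(1-9\epsilon)s}\bigr)\OPT_s\\
&\geq& (1-9\epsilon)\,\beta\,\rho_s\OPT_s\ .
\end{eqnarray*}
The second step holds because $1-(1-x/s)^{ys}$ is concave in each of $x,y\in[0,1]$ and vanishes when that variable is $0$. The seed set at that time is contained in $S_s$, so Lemma~\ref{valid:lemma} gives
$$\Inf(S_s)\geq(1-8\epsilon)\Phi\geq(1-20\epsilon)\rho_s\OPT_s\ .$$

Otherwise, $S_s$ contains the seed set $S$ with which the algorithm stops. We have $\tau_0\leq\sum_i\Inf(\{i\})\leq n\OPT_s$. The stopping rule and \eqref{opt:eq} give $\OPT_s\leq\Phi+2\epsilon\max\{\Phi,\OPT_s\}$. Hence $\Phi\geq(1-2\epsilon)\OPT_s$ and $\Inf(S_s)\geq(1-10\epsilon)\OPT_s$.
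\end{proof}

\subsection{Computation}
\begin{proof}[Proof of Theorem~\ref{main:thm}]
Run Algorithm~\ref{main:alg} with $\epsilon/20$ in place of $\epsilon$, and let $\Lambda=\log(M/\epsilon)$. Since $N\leq2M$, we have $L=O(\Lambda)$ and $K=O(\epsilon^{-2}\Lambda)$. Each of the $O(\epsilon^{-2}\Lambda^2)$ subroutine calls makes $O(\Lambda)$ oracle calls. By Corollary~\ref{oracle:cor} it takes $O(KM\Lambda^2)$ time and $O(KM\Lambda)$ evaluations, and it adds $O(K\Lambda)$ entries to each histogram. Multiplying by the number of calls gives the stated bounds.
\end{proof}

It remains to account for the evaluations in our two families. For a concave function of a sum, we keep the sum, and each evaluation takes a constant number of applications of $\varphi$ and $\chi$.

For an ordered weighted sum with weights common to all elements, let $u^*=\max_{ij}u_{ij}$, which one forward call provides. We let $F$ first round each value down to a power of $1+\epsilon$, or to $0$ if it is below $\epsilon u^*/(n|J|)$. The modified function is admissible. It lowers the influence of any set $S$ by at most $\epsilon\Inf(S)+\epsilon\omega_1u^*$, and $\omega_1u^*\leq\OPT_1$, so the loss is absorbed by rescaling $\epsilon$. Digests now have $O(L/\epsilon)$ distinct values. We tabulate \eqref{owa:eq} at these values once per round, after which a marginal takes $O(L)$ time. In both families the total time is $O(M\epsilon^{-4}\log^5(M/\epsilon))$.

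Finally, we consider the oracles of \cite{Cohen16}, where cost is the number of utility values retrieved. {\em Reverse sorted access} lists the items by non-increasing $u_{ij}$ for an element $j$. {\em Top-$\kappa$ forward search} from an item $i$ with respect to a set $T$ lists the pairs $(j,u_{ij})$ with $u_{ij}>U_j(T)_{(\kappa)}$. The algorithm of \cite{Cohen16} prunes its searches at $\kappa=\ell$. We need only $\kappa=2K$, whatever the aggregation.

\begin{corollary}
Algorithm~\ref{main:alg} can be implemented with reverse sorted access and top-$2K$ forward search so that it retrieves $O(N\epsilon^{-5}L^5)$ utility values in expectation.
\end{corollary}
\begin{proof}
For $\Fwd(T,2K)$, search from the items of $T$ in random order, each with respect to its predecessors, as in the construction of all-distances sketches \cite{Cohen97}. The $m$th search lists a given element with probability at most $2K/m$. So a call retrieves $O(K|J|L)$ values in expectation, and there are $O(\epsilon^{-2}L^3)$ such calls.

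For $\Filt$, read the list of each element until it leaves the largest ball. By \eqref{mean:eq}, the expected number of values read, given the past, is at most $|J|+(K/\tau)\sum_i\Gamma(i)$. Suppose the run is regular so far. Then the items outside $S$ contribute at most $2n\tau$ to the sum. For the seeds, $D_j\succeq U_j(S)$ gives
$$\sum_{i\in S}F_j(u_{ij}\mid D_j)\leq\sum_{y\in D_j}F_j(y\mid D_j)\leq F_j(D_j)\ .$$
They therefore contribute at most $\Phi$, and $\Phi<n\tau/\epsilon$ because the algorithm has not stopped. The call thus reads $O(|J|+Kn/\epsilon)$ values in expectation. Irregular runs have probability at most $N^{-6}$ and read at most $N^2$ values per call. The bound follows by summing over calls.
\end{proof}

\section{The cost of greedy steps}\label{lower:sec}
The Orthogonal Vectors problem asks whether two sets $\mathcal A$ and $\mathcal B$ of $\ell$ vectors in $\{0,1\}^d$ contain an orthogonal pair $a\in\mathcal A$, $b\in\mathcal B$. The hypothesis is that for no $\gamma>0$ is there a bounded-error algorithm with running time $\ell^{2-\gamma}\mathrm{poly}(d)$. It follows from the randomized Strong Exponential Time Hypothesis \cite{Williams}. We take the usual three-layer graph for this problem and force the greedy sequence to begin with $\mathcal A$.

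\begin{proof}[Proof of Theorem~\ref{lower:thm}]
By repeating vectors we may assume that $\ell\geq2$ is even. Let $R=\lceil2/c\rceil$ and $W=R(\ell R^2+1)$. The graph has the following parts.
\begin{itemize}
\item A node for each $a\in\mathcal A$, a node for each coordinate, and $R^2$ copies of each $b\in\mathcal B$. Node $a$ has an edge to coordinate $t$ if $a_t=1$, and coordinate $t$ has edges to the copies of $b$ if $b_t=1$.
\item Two hubs, each with edges to $W$ leaves of its own. Half of the nodes of $\mathcal A$ have an edge to one hub and the rest to the other.
\item A node $z$ with edges to all copies, and a node $y$ with edges to $R-1$ leaves of its own.
\end{itemize}
The graph is acyclic and has size $M=O(\ell d)$. Every node is both an item and an element, and reaches itself.

Let $Q$ consist of $\mathcal A$ and the hubs. A leaf of a hub is reached by $\ell/2+1\leq\ell$ members of $Q$. So as long as only members of $Q$ were selected, every remaining member has marginal influence at least $W$. A node outside $Q$ reaches at most $\ell R^2+1<cW$ nodes. The first $\ell+2$ items of a $c$-greedy sequence are therefore the members of $Q$.

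At this point $y$ has marginal influence $R$. If there is no orthogonal pair, every copy is already reached by $\ell$ seeds. All remaining nodes other than $y$ then have marginal influence at most $1<cR$, and the next item is $y$. If there is an orthogonal pair, some $R^2$ copies are reached by fewer than $\ell$ seeds, so $z$ has marginal influence at least $R^2$. Since $R<cR^2$, the next item is not $y$.

Item $\ell+3$ thus decides the instance, and a running time of $\tilde O(\ell^{1-\gamma}M)=\tilde O(\ell^{2-\gamma}d)$ contradicts the hypothesis.
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{BV} A.~Badanidiyuru and J.~Vondr\'ak. Fast algorithms for maximizing submodular functions. In {\em SODA}, 2014.
\bibitem{BRS} E.~Balkanski, A.~Rubinstein, and Y.~Singer. An exponential speedup in parallel running time for submodular maximization without loss in approximation. In {\em SODA}, 2019.
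\bibitem{BFF} S.~Barman, O.~Fawzi, and P.~Ferm\'e. Tight approximation guarantees for concave coverage problems. In {\em STACS}, 2021.
\bibitem{BBCKY} J.~B{\l}asiok, V.~Braverman, S.~R. Chestnut, R.~Krauthgamer, and L.~F. Yang. Streaming symmetric norms via measure concentration. In {\em STOC}, 2017.
\bibitem{Borgs} C.~Borgs, M.~Brautbar, J.~Chayes, and B.~Lucier. Maximizing social influence in nearly optimal time. In {\em SODA}, 2014.
\bibitem{reverse} E.~Buchnik and E.~Cohen. Reverse ranking by graph structure: Model and scalable algorithms. In {\em SIGMETRICS}, 2016.
\bibitem{CDK} Y.~Chen, T.~Dey, and A.~Kuhnle. Best of both worlds: Practical and theoretically optimal submodular maximization in parallel. In {\em NeurIPS}, 2021.
\bibitem{Cohen97} E.~Cohen. Size-estimation framework with applications to transitive closure and reachability. {\em J. Comput. System Sci.}, 55:441--453, 1997.
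\bibitem{Cohen16} E.~Cohen. Greedy maximization framework for graph-based influence functions. arXiv:1608.04036, 2016.
\bibitem{skim} E.~Cohen, D.~Delling, T.~Pajor, and R.~F. Werneck. Sketch-based influence maximization and computation: Scaling up with guarantees. In {\em CIKM}, 2014.
\bibitem{timed} E.~Cohen, D.~Delling, T.~Pajor, and R.~F. Werneck. Distance-based influence in networks: Computation and maximization. arXiv:1410.6976, 2014.
\bibitem{DDLM} L.~Dhulipala, M.~Dinitz, J.~{\L}\c{a}cki, and S.~Mitrovi\'c. Parallel set cover and hypergraph matching via uniform random sampling. arXiv:2408.13362, 2024.
\bibitem{FLZ} M.~Fahrbach, M.~Liaee, and M.~Zadimoghaddam. Accelerated relax-and-round for concave coverage problems. arXiv:2605.06900, 2026.
\bibitem{Feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. {\em J. ACM}, 45:634--652, 1998.
\bibitem{FMV} U.~Feige, V.~S. Mirrokni, and J.~Vondr\'ak. Maximizing non-monotone submodular functions. {\em SIAM J. Comput.}, 40:1133--1153, 2011.
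\bibitem{JLR} S.~Janson, T.~{\L}uczak, and A.~Ruci\'nski. {\em Random Graphs}. Wiley, 2000.
\bibitem{KKT} D.~Kempe, J.~Kleinberg, and \'E.~Tardos. Maximizing the spread of influence through a social network. In {\em KDD}, 2003.
\bibitem{NWF} G.~Nemhauser, L.~Wolsey, and M.~Fisher. An analysis of approximations for maximizing submodular set functions I. {\em Math. Programming}, 14:265--294, 1978.
\bibitem{Seddighin} S.~Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.
\bibitem{Spaeh} F.~Spaeh, T.~Haris, A.~Ene, and H.~L. Nguyen. Efficient algorithms for influence maximization in general models and observed cascades. arXiv:2606.22241, 2026.
\bibitem{Williams} R.~Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. {\em Theoret. Comput. Sci.}, 348:357--365, 2005.
\bibitem{Zhang} Z.~Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.
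\end{thebibliography}
}

\end{document}
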